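\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Untrusted Bets Need No Union Bound:\\ Anytime-Valid Certification of the Modal Answer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The e-RWSC rule of Singh and Ray Chowdhury certifies a language model's majority answer by betting, and lets an untrusted reward model place the bets. It protects itself by dividing the error level among the answers in order of first appearance. We ask how much error an untrusted bettor can cause if nothing is divided. We study the more general task of certifying the mode, where an answer is certified once it has multiplied its wealth by $1/\alpha$ against every rival. A bettor can attack the answers one after another, so one expects the errors to accumulate. We prove that they barely do. Over all distributions on a countable answer set and all predictable bets, the worst-case probability of certifying a wrong answer is $\alpha+\alpha^{4/3+o(1)}$ as $\alpha\to0$. The main ingredient is a joint version of Ville's inequality. For fixed $\alpha\le1/20$, the largest probability with which an answer can defeat $k$ rivals that are at least as likely is $k^{-1}\exp(-\Theta(\sqrt{\log k}))$, which is just summable. It matters that the reward enters only through the bets. If it also weights the votes, the worst-case error with $K$ answers is exactly $1-(1-\alpha)^{K-1}$.
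\end{abstract}

\section{Introduction}

Self-consistency \citep{wang} samples several responses to a prompt and returns the most common final answer. A stopping rule for this procedure has to cope with continuous monitoring and with an answer set that is not known in advance. The e-RWSC rule of \citet{singh} handles both by running a betting process for each answer. Its guarantee holds for all predictable bets, so a reward model can guide the betting without being trusted. To cover all answers at once, it asks the $j$-th distinct answer to reach wealth $j(j+1)/\alpha$.

That rule certifies an absolute majority, which need not exist. In its authors' MATH500 experiment, 174 of 500 prompts remain uncertified after 512 responses. The mode is a less demanding target, and it has its own betting test, in which an answer bets against each rival separately \citep{ota}. The first-appearance weights carry over to this test. They become expensive when answers are diffuse, because the mode may then appear late.

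\emph{Is such a correction the price of leaving the bets unconstrained?} There is a reason to think so. A malicious bettor can back one wrong answer, abandon it if it loses, and start afresh with another. Each attempt beats the true mode with probability close to $\alpha$. The only obstacle is that the chosen answer must also beat the other rivals that are more likely than itself. These contests are strongly correlated, since one vote for the chosen answer wins in all of them, and the bettor is free to coordinate the stakes.

We show that this obstacle is sufficient. Our \emph{contributions} are the following.

\textbf{\textit{(i)}} With the same threshold $1/\alpha$ for every pair of answers, the error is at most $\alpha+O(\alpha^{4/3})$. The bound is uniform over answer distributions, including those with infinite support, and over predictable bets. The exponent $4/3$ is optimal, already for three answers (Theorem~\ref{thm:main}).

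\textbf{\textit{(ii)}} We determine how hard it is for one answer to defeat $k$ rivals that are at least as likely. The optimal probability is $k^{-1}\exp(-\Theta(\sqrt{\log k}))$ (Theorem~\ref{thm:sweep}). The upper bound comes from an explicit function of the $k$ wealths that is a supermartingale under every betting strategy.

\textbf{\textit{(iii)}} We separate the two ways of using a reward model. When rewards weight the votes, as in the reward-weighted self-consistency (RWSC) score, the same rule has worst-case error exactly $1-(1-\alpha)^{K-1}$ on $K$ answers (Theorem~\ref{thm:weighted}).

\textbf{Related work.} The pairwise processes that we use appear in CITE \citep{ota}, which certifies a target fixed in advance. Its authors expect a data-chosen target to require a Bonferroni-type correction, and leave the cost open. Their pairwise mixtures are instances of predictable betting, so Theorem~\ref{thm:main} shows that these tests need no correction that grows with the number of answers. MMC \citep{cordero} bets on the current leader and states its nulls for the whole sequence of leaders. PPR-1v1 \citep{jain} divides the level by $K-1$, and \citet{deheide} discusses the corresponding union bound in best-arm identification.

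Guarantees free of $K$ are known for particular statistics. At a fixed sample size, the winner can be verified by an unadjusted two-sided test against the runner-up \citep{gutmann,hung}. \citet{haddenhorst} identify the mode through the Dvoretzky--Kiefer--Wolfowitz inequality. These arguments concern vote counts. Under arbitrary bets, wealth is not a function of the counts, and a certified answer need not even be the empirical leader.

Bounding a gambler's success by an excessive function is the method of \citet{dubins}. Several fortunes in one filtration are treated by \citet{drucker}, and by \citet{tavyrikov}, who use potentials to calibrate Simes' test. Our lower bound and the exponent in Lemma~\ref{lem:few} were suggested by Gaussian noise stability for many sets, where parallel half-spaces are extremal \citep{isaksson,neeman}. We do not use those theorems. A Gaussian approximation would not give our upper bound, since stakes may be large and $k$ is unbounded.

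\section{Pairwise Betting and Sequential Stopping}
\label{sec:setup}

Fix a prompt. The final answers $A_1,A_2,\dots$ of the sampled responses are i.i.d.\ on a countable set, with $\theta_a=\PP(A_n=a)$. Let $\mathcal F_n$ contain everything known after $n$ responses, including their text, their rewards and any randomization. We assume that response $n$ is independent of $\mathcal F_{n-1}$. For the analysis, label the answers of positive probability $1,2,\dots$ so that
\[
\theta_1\ge\theta_2\ge\cdots .
\]

\textbf{Pairwise wealth.} For each ordered pair $a\ne b$, let $\lambda_n^{(a,b)}\in[0,1]$ be an $\mathcal F_{n-1}$-measurable bet, and put
\begin{equation}
\label{eq:wealth}
E_n^{(a,b)}=\prod_{i=1}^n\Bigl(1+\lambda_i^{(a,b)}\bigl(\one\{A_i=a\}-\one\{A_i=b\}\bigr)\Bigr).
\end{equation}
This is a nonnegative supermartingale when $\theta_a\le\theta_b$. Bets may be zero, so a process can be started when $a$ first appears.

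\textbf{Stopping rule.} Fix $\alpha\in(0,1)$. Answer $a$ has \emph{defeated} $b$ once $E_n^{(a,b)}\ge1/\alpha$ for some $n$. It is \emph{certified} once it has defeated every other answer, and sampling stops at the first certification. The defeats may happen at different times. If the bets treat all unseen rivals alike, these rivals share one process and the rule can be run with finitely many processes (Appendix~\ref{app:code}).

An answer of probability zero is almost surely never certified. We let all processes run forever and define
\[
\err(\alpha)=\sup\ \PP(\text{some answer }a\ne1\text{ is ever certified}),
\]
where the supremum is over answer distributions and predictable bets. This bounds the error under any budget. It is conservative when the mode is tied, since only one of the tied answers counts as correct.

\section{Certification without a Union Bound}
\label{sec:main}

\begin{theorem}[Worst-case error under arbitrary bets]
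\label{thm:main}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] $\err(\alpha)\le\alpha+C\alpha^{4/3}$ for an absolute constant $C$. One may take $C=10^7$.
\item[(b)] If nonzero bets are placed in favor of at most $K$ answers, which may be chosen adaptively, the error probability is at most $\sum_{k=1}^{K}\alpha^{2k/(k+1)}$.
\item[(c)] As $\alpha\to0$, $\err(\alpha)=\alpha+\alpha^{4/3+o(1)}$. The lower bound holds with three answers of distinct probabilities and with bets that never certify the mode.
\end{enumerate}
\end{theorem}

By part (a), error level $\varepsilon$ is achieved by the single threshold $(1+O(\varepsilon^{1/3}))/\varepsilon$, however many answers there are. The constant $C$ is far too large for numerical use, and part (b) serves that purpose. For $\alpha=0.01$ and $K=100$ it gives less than $0.028$, while the union bound gives $1$.

The theorem rests on a question about one answer. Let $V_k(\alpha)$ be the supremum of the probability that an answer $a$ defeats each of $k$ given rivals with $\theta_b\ge\theta_a$, taken over distributions and predictable bets. Answer $k+1$ must defeat answers $1,\dots,k$, so
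\begin{equation}
\label{eq:sum}
\err(\alpha)\le\sum_{k\ge1}V_k(\alpha).
\end{equation}
Ville's inequality gives only $V_k(\alpha)\le\alpha$.

\begin{theorem}[A joint Ville inequality]
\label{thm:sweep}
For each $\alpha\in(0,1/20]$ there are constants $c_1,c_2>0$ such that, for all large $k$,
\[
\frac{e^{-c_1\sqrt{\log k}}}{k}\ \le\ V_k(\alpha)\ \le\ \frac{e^{-c_2\sqrt{\log k}}}{k}.
\]
The lower bound holds for every $\alpha<1/2$.
\end{theorem}

\emph{Proof sketch.} Rescale the $k$ wealths to a point $u\in[0,1]^k$, with $1$ marking a defeated rival. A vote for $a$ raises all coordinates, whereas a vote for $b$ lowers only $u_b$. We show that
\[
\Psi_k(u)=\int\prod_{b=1}^k\Bigl(1-e^{-x-\sqrt v\,\zeta(u_b)}\Bigr)\,\nu(dx,dv)
\]
is a supermartingale under all bets, for a suitable increasing function $\zeta$ and probability measure $\nu$. The proof moves $(x,v)$ along the curve $(x+t,v+2t+t^2)$, and charges the gain from a vote for $a$ to the rivals one at a time. What remains is an elementary inequality that does not involve $k$. The density of $\nu$ is proportional to $e^{-x}$, which produces the factor $1/k$. Its support forces $v\ge2x-1$, and $\zeta(\alpha)<0$, which together produce the second factor. For the lower bound, $a$ races each rival to a prescribed number of votes. Appendix~\ref{app:proofs} contains the full proofs of both theorems.

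\begin{remark}
\label{rem:half}
The series in \eqref{eq:sum} does not converge for every $\alpha$. Among $k+1$ equally likely answers, staking everything on the next vote doubles all $k$ wealths with probability $1/(k+1)$. Hence $V_k(1/2)\ge1/(k+1)$, and Lemma~\ref{lem:phases} gives $\err(1/2)=1$.
\end{remark}

\begin{remark}
The upper bounds use independence only through the inequalities
\[
\PP(A_n=1\mid\mathcal F_{n-1})\ge\PP(A_n=2\mid\mathcal F_{n-1})\ge\cdots .
\]
They therefore also hold when the sampling distribution changes adaptively, as long as this ranking is preserved.
\end{remark}

\subsection{Rewards in the bets}

Theorem~\ref{thm:main} allows any use of the reward model in choosing stakes. In particular, one can reuse the bets of e-RWSC with majority threshold $1/2$. Halving those bets puts them on the scale of \eqref{eq:wealth}, and then each $E^{(a,b)}_n$ is at least the e-RWSC wealth of $a$ on every sample path.

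The plug-in construction of \citet{singh} can also be aimed at the mode. Let $N_n(a)$ be the number of votes for $a$, and let $S_n(a)\in[0,1]$ be its RWSC score or any other $\mathcal F_n$-measurable score, equal to zero for unseen answers. Fix $m\ge0$ and $c\in(0,1)$. Bet nothing in the first round, and afterwards use, for every $b\neq a$,
\begin{equation}
\label{eq:plugin}
\lambda_{n+1}^{(a,b)}=\mathrm{clip}\Biggl(\frac{\hat\theta_n^{(a)}-\max_{a'\ne a}\hat\theta_n^{(a')}}{\hat\theta_n^{(a)}+\max_{a'\ne a}\hat\theta_n^{(a')}},\,0,\,c\Biggr),
\qquad
\hat\theta_n^{(a)}=\frac{N_n(a)+mS_n(a)}{n+m}.
\end{equation}

\begin{proposition}[Certification time]
\label{prop:time}
Suppose $\lambda^\star=(\theta_1-\theta_2)/(\theta_1+\theta_2)\in(0,c]$. Under the bets \eqref{eq:plugin}, the time $T(\alpha)$ at which the mode is certified satisfies, almost surely,
\[
\lim_{\alpha\to0}\frac{T(\alpha)}{\log(1/\alpha)}=\frac1D,
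\qquad D=\theta_1\log(1+\lambda^\star)+\theta_2\log(1-\lambda^\star)>0.
\]
\end{proposition}

The constant $D$ is the known optimal rate for mode estimation \citep{shah,jain}. We include the proposition to confirm that reward-informed bets attain it under our rule, with or without a majority answer.

\subsection{Rewards in the votes}

One may instead wish to certify the answer with the largest reward-weighted mass. Let the pairs $(A_n,W_n)$ be i.i.d., with $W_n\in[0,1]$, and put $\mu_a=\EE[W_n\one\{A_n=a\}]$. For bounded rewards and exponential weights, $\mu_a$ is proportional to the population RWSC score. Label the answers so that $\mu_1\ge\mu_2\ge\cdots$. As in the weighted version of CITE, replace each factor of \eqref{eq:wealth} by
\[
1+\lambda_i^{(a,b)}W_i\bigl(\one\{A_i=a\}-\one\{A_i=b\}\bigr),
\]
and keep the stopping rule.

\begin{theorem}[Weighted votes need the full correction]
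\label{thm:weighted}
Let $K\ge2$ and $\alpha\in(0,1)$. Over all laws of $(A_n,W_n)$ with $K$ answers and all predictable bets, the supremum of the probability that some $a\ne1$ is certified equals
\[
1-(1-\alpha)^{K-1}.
\]
It is approached with distinct masses $\mu_a$ and with weights determined by the answer.
\end{theorem}

\emph{Proof sketch.} Let each answer be much rarer than the preceding one and carry a correspondingly larger weight. On the time scale of answer $a$, the weighted votes of all better answers arrive at almost the same deterministic rate. The contests of $a$ against them then nearly coincide, so winning all of them is as easy as winning one. The matching upper bound comes from a product submartingale.

\begin{remark}
\citet{singh} point out that weighting the votes changes which answer is being certified. Theorems~\ref{thm:main} and~\ref{thm:weighted} show a second difference. At a small error level $\varepsilon$, rewards in the bets require a threshold of about $1/\varepsilon$, and rewards in the votes require about $(K-1)/\varepsilon$ in the worst case.
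\end{remark}

\section{Conclusion}

When a certificate requires defeating every rival, an untrusted bettor and an unbounded answer set together add only $\alpha^{4/3+o(1)}$ to the error of a single test. Weighting the votes removes this protection entirely. As with other self-consistency certificates, the guarantee concerns the model's most likely answer, which may be incorrect. We have not found a small constant in Theorem~\ref{thm:main}(a), and we do not know whether $\sum_kV_k(\alpha)$ is finite for every $\alpha<1/2$.

\appendix

\section{Pseudocode}
\label{app:code}

In Algorithm~\ref{alg:main}, the symbol $\bot$ represents all unseen rivals. Each stored pair has a wealth, a current bet, and a flag recording a defeat.

\begin{algorithm}[ht]
\caption{Pairwise certification with a common threshold}
\label{alg:main}
\begin{algorithmic}[1]
\Require level $\alpha$; budget $N_{\max}$; any betting rule, for example \eqref{eq:plugin}
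\State $\mathcal S\gets\emptyset$
\For{$n=1,\dots,N_{\max}$}
\State choose a bet in $[0,1]$ for every stored pair, then sample $A_n$
\State \textbf{if} $A_n\notin\mathcal S$, copy the record of $(a,\bot)$ to $(a,A_n)$ for each $a\in\mathcal S$
\State update the stored wealths by \eqref{eq:wealth} and flag those that reach $1/\alpha$
\State \textbf{if} $A_n\notin\mathcal S$, store $(A_n,b)$ with wealth $1$ for each $b\in\mathcal S\cup\{\bot\}$, and add $A_n$ to $\mathcal S$
\State \textbf{if} all stored pairs $(a,\cdot)$ are flagged for some $a\in\mathcal S$, \Return $a$ as certified
\EndFor
\State \Return no certificate
\end{algorithmic}
\end{algorithm}

\section{Deferred Proofs}
\label{app:proofs}

\subsection{Potentials}

Write $\mathbf e_b$ for the $b$-th unit vector. Call $\Psi:[0,1]^k\to[0,1]$ a \emph{potential} if it is nondecreasing in each coordinate, $\Psi(1,\dots,1)=1$, and
\begin{equation}
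\label{eq:potential}
\Psi(u+\delta)-\Psi(u)\le\sum_{b=1}^k\bigl[\Psi(u)-\Psi(u-\delta_b\mathbf e_b)\bigr]
\quad\text{whenever }0\le\delta_b\le\min(u_b,1-u_b)\text{ for all }b.
\end{equation}
Fix an answer $a$ and $k$ rivals with $\theta_b\ge\theta_a$, indexed by $b=1,\dots,k$. Define $U_n\in[0,1]^k$ by $U_{n,b}=1$ if $a$ has defeated $b$ by time $n$, and $U_{n,b}=\alpha E_n^{(a,b)}$ otherwise.

\begin{lemma}
\label{lem:ville}
If $\Psi$ is a potential and $\rho$ is a stopping time, then on $\{\rho<\infty\}$,
\[
\PP(a\text{ defeats all $k$ rivals}\mid\mathcal F_\rho)\le\Psi(U_\rho).
\]
In particular, $V_k(\alpha)\le\Psi(\alpha,\dots,\alpha)$.
\end{lemma}

\begin{proof}
Put $u=U_{n-1}$ and $\delta_b=\min(\lambda_n^{(a,b)}u_b,1-u_b)$. A vote for $a$ gives $U_n=u+\delta$. A vote for rival $b$ gives $U_n\le u-\delta_b\mathbf e_b$, and other votes leave $u$ unchanged. The conditional mean of $\Psi(U_n)-\Psi(u)$ is thus at most
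\[
\theta_a\bigl[\Psi(u+\delta)-\Psi(u)\bigr]-\sum_b\theta_b\bigl[\Psi(u)-\Psi(u-\delta_b\mathbf e_b)\bigr].
\]
All brackets are nonnegative and $\theta_b\ge\theta_a$, so this is at most zero by \eqref{eq:potential}. Hence $\Psi(U_n)$ is a nonnegative supermartingale. It equals $1$ once all rivals are defeated, and optional stopping gives the claim.
\end{proof}

\begin{lemma}[Few rivals]
\label{lem:few}
The function $\prod_bu_b^{2/(k+1)}$ is a potential. Hence $V_k(\alpha)\le\alpha^{2k/(k+1)}$.
\end{lemma}

\begin{proof}
If some $u_b=0$, both sides of \eqref{eq:potential} vanish. Otherwise let $\gamma=2/(k+1)$ and $l_b=\delta_b/u_b\in[0,1]$. By the AM--GM inequality and the identity $k\gamma-1=1-\gamma\ge0$,
\begin{align*}
\prod_b(1+l_b)^\gamma-1
&\le\frac1k\sum_b\bigl[(1+l_b)^{k\gamma}-1\bigr]
=\sum_b\int_0^{l_b}\gamma(1+t)^{1-\gamma}\,dt\\
&\le\sum_b\int_0^{l_b}\gamma(1-t)^{\gamma-1}\,dt
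=\sum_b\bigl[1-(1-l_b)^\gamma\bigr].
\end{align*}
Multiplying by $\prod_bu_b^\gamma$ gives \eqref{eq:potential}.
\end{proof}

This bound tends to $\alpha^2$ as $k\to\infty$, so it cannot be summed. For many rivals we use the increasing function
\[
\zeta(u)=\frac53\cdot\frac{\sqrt u}{1-\sqrt u}-\frac12,\qquad \zeta(1)=\infty.
\]
The next lemma is the scalar inequality to which \eqref{eq:potential} will reduce.

\begin{lemma}
\label{lem:scalar}
Let $0<\delta\le\min(u,1-u)$ and $z=\zeta(u)$. Let $q,h>0$ satisfy $q+h\le1$, and put $\varrho=\sqrt{1-2hq-q^2}$. Then
\[
z+q<\varrho\,\zeta(u+\delta)\quad\Longrightarrow\quad q(1+hz)\le z-\zeta(u-\delta).
\]
\end{lemma}

\begin{proof}
Since $h\le1-q$, we have $\varrho\ge1-q>0$. Set
\[
\Delta_+=\zeta(u+\delta)-z,\quad \Delta_-=z-\zeta(u-\delta),\quad D_+=\frac{z+q}{\varrho}-z,\quad D_-=q(1+hz).
\]
We will show that $D_\pm>0$ and, with $1/\infty=0$,
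\begin{equation}
\label{eq:sandwich}
\frac1{\Delta_-}-\frac1{\Delta_+}\ \le\ \min\Bigl\{\frac z2,\frac2{z+3}\Bigr\}\ \le\ \frac1{D_-}-\frac1{D_+}.
\end{equation}
The hypothesis says $\Delta_+>D_+$. Then \eqref{eq:sandwich} gives $\Delta_->D_-$, which is the conclusion.

\emph{(i) The left inequality.} Let $p=\sqrt u$, $d_+=\sqrt{u+\delta}-p$ and $d_-=p-\sqrt{u-\delta}$. By concavity of the square root,
\[
\frac1{d_+}-\frac1{d_-}=\frac2{\sqrt{u+\delta}+\sqrt{u-\delta}}\ge\frac1p.
\]
The definition of $\zeta$ gives $\frac5{3\Delta_\pm}=\frac{(1-p)^2}{d_\pm}\mp(1-p)$. With $y=z+\frac12=\frac{5p}{3(1-p)}>0$, it follows that
\[
\frac1{\Delta_-}-\frac1{\Delta_+}\le\frac35\Bigl(2(1-p)-\frac{(1-p)^2}p\Bigr)=\frac{6y-5}{y(5+3y)}.
\]
This is at most $\frac2{z+3}=\frac4{2y+5}$, because $(6y-5)(2y+5)=4y(5+3y)-25$. It is at most $\frac z2=\frac{2y-1}4$ if $6y^3+7y^2-29y+20\ge0$. Using $y^3\ge3y-2$ and $y^2\ge2y-1$, this cubic is at least $3y+1$.

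\emph{(ii) The right inequality.} Define $g$ by $\varrho=1-gq$, so that $g\le1$. Squaring gives $2(g-h)=q(1+g^2)$, so $g>h$. Now $D_+=q(1+gz)/(1-gq)$, and $z\ge-1/2$ shows that $D_\pm>0$. We compute
\[
\frac1{D_-}-\frac1{D_+}
=\frac{z(1+g^2)}{2(1+hz)(1+gz)}+\frac g{1+gz}
\ \ge\ \frac{z+2g+3zg^2}{2(1+gz)^2},
\]
where we used $\frac z{1+hz}\ge\frac z{1+gz}$, which holds for either sign of $z$.

For $-1/2\le z\le1$ the last fraction is at least $z/2$, since
\[
z+2g+3zg^2-z(1+gz)^2=2g(1-z^2)+zg^2(3-z^2)\ge0.
\]
Indeed, both terms are nonnegative if $z\ge0$, and their sum is at least $\frac32g-\frac32g^2$ if $z<0$. For $z=1+w$ with $w\ge0$, the fraction is at least $2/(z+3)$, since
\[
(z+3)(z+2g+3zg^2)-4(1+gz)^2=w^2(1-g^2)+w(5-6g+7g^2)+8g^2\ge0.\qedhere
\]
\end{proof}

Let
\[
\Omega=\{(x,v):x\ge1,\ 2x-1\le v\le x^2\},\qquad \nu(dx,dv)=\tfrac e2\,e^{-x}\,dx\,dv\ \text{ on }\Omega.
\]
This is a probability measure, because $\int_1^\infty(x-1)^2e^{-x}dx=2/e$. For $\omega=(x,v)\in\Omega$ define
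\[
F_\omega(u)=1-\exp\bigl(-x-\sqrt v\,\zeta(u)\bigr),\qquad
\Psi_k(u)=\int_\Omega\prod_{b=1}^kF_\omega(u_b)\,\nu(d\omega).
\]
Since $x+\sqrt v\,\zeta(u)\ge x/2$, each $F_\omega$ is an increasing map of $[0,1]$ into $(0,1]$, with $F_\omega(1)=1$.

\begin{lemma}[Many rivals]
\label{lem:many}
For every $k$, $\Psi_k$ is a potential.
\end{lemma}

\begin{proof}
Only \eqref{eq:potential} needs proof. For $t\ge0$ let $\Gamma_t(x,v)=(x+t,v+2t+t^2)$. This translation maps $\Omega$ into itself.

\emph{(i) Splitting the gain among the rivals.} Fix $\omega'\in\Omega$, and write $\Gamma_t\omega'=(x,\sigma^2)$ with $\sigma>0$. The second coordinate of $\omega'$ is at least $1$, so $\sigma\ge1+t$. For $u_b<1$,
\[
\partial_tF_{\Gamma_t\omega'}(u_b)=\bigl(1-F_{\Gamma_t\omega'}(u_b)\bigr)\Bigl(1+\zeta(u_b)\frac{1+t}\sigma\Bigr)>0,
\]
and $F_{\Gamma_t\omega'}(u_b)\to1$ as $t\to\infty$. Thus
\[
f_b(t)=\min\{F_{\Gamma_t\omega'}(u_b),\,F_{\omega'}(u_b+\delta_b)\}
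\]
is continuous, piecewise smooth and nondecreasing, with $f_b(0)=F_{\omega'}(u_b)$ and $f_b(\infty)=F_{\omega'}(u_b+\delta_b)$. It is constant if $\delta_b=0$. By the product rule,
\begin{equation}
\label{eq:split}
\prod_bF_{\omega'}(u_b+\delta_b)-\prod_bF_{\omega'}(u_b)
\le\sum_{b:\delta_b>0}\int_0^\infty f_b'(t)\prod_{j\ne b}F_{\Gamma_t\omega'}(u_j)\,dt.
\end{equation}

\emph{(ii) Changing variables.} Integrate \eqref{eq:split} against $\nu(d\omega')$. For each $t$, substitute $\omega=(x,\sigma^2)=\Gamma_t\omega'$. The Jacobian is $1$, and the density of $\nu$ at $\omega'$ is $e^t$ times its density at $\omega$. Writing
\[
Q_b(\omega)=\bigl(1-F_\omega(u_b)\bigr)\prod_{j\ne b}F_\omega(u_j),
\]
Tonelli's theorem gives
\begin{equation}
\label{eq:gain}
\Psi_k(u+\delta)-\Psi_k(u)\le\sum_{b:\delta_b>0}\int_\Omega Q_b(\omega)\int_{\mathcal T_b(\omega)}e^t\Bigl(1+\zeta(u_b)\frac{1+t}\sigma\Bigr)dt\ \nu(d\omega).
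\end{equation}
Here $\mathcal T_b(\omega)$ is the set of $t>0$ such that $\Gamma_t^{-1}\omega\in\Omega$ and $F_\omega(u_b)<F_{\Gamma_t^{-1}\omega}(u_b+\delta_b)$. On the other hand, directly from the definition,
\begin{equation}
\label{eq:loss}
\Psi_k(u)-\Psi_k(u-\delta_b\mathbf e_b)=\int_\Omega Q_b(\omega)\Bigl(e^{\sigma[\zeta(u_b)-\zeta(u_b-\delta_b)]}-1\Bigr)\nu(d\omega).
\end{equation}

\emph{(iii) Comparing the integrands.} Fix $b$ and $\omega$ with $\mathcal T_b(\omega)$ nonempty, and let $z=\zeta(u_b)$. Every $t\in\mathcal T_b(\omega)$ satisfies
\[
1+t\le\sigma
\qquad\text{and}\qquad
\sigma z+t<\sqrt{\sigma^2-2t-t^2}\ \zeta(u_b+\delta_b).
\]
Lemma~\ref{lem:scalar}, with $q=t/\sigma$ and $h=1/\sigma$, yields
\[
t(1+z/\sigma)\le\sigma\bigl[z-\zeta(u_b-\delta_b)\bigr].
\]
The same bound holds for $t_*=\sup\mathcal T_b(\omega)\le\sigma-1$. The inner integrand in \eqref{eq:gain} is positive on $[0,\sigma-1]$ and has antiderivative $e^t(1+zt/\sigma)$. So the inner integral is at most
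\[
e^{t_*}(1+zt_*/\sigma)-1\ \le\ e^{t_*(1+z/\sigma)}-1\ \le\ e^{\sigma[z-\zeta(u_b-\delta_b)]}-1.
\]
Comparing with \eqref{eq:loss} proves \eqref{eq:potential}.
\end{proof}

\begin{lemma}
\label{lem:diagonal}
Suppose $\kappa=-\zeta(\alpha)>0$, and write $\psi_k(\alpha)=\Psi_k(\alpha,\dots,\alpha)$. Then
\[
\sum_{k\ge1}\psi_k(\alpha)\le\frac{3e}{\kappa^4},
\qquad
\psi_k(\alpha)\le\frac1k\,e^{-(\kappa-o(1))\sqrt{\log k}}\quad(k\to\infty).
\]
\end{lemma}

\begin{proof}
We have $\psi_k(\alpha)=\int(1-y)^kd\nu$ with $y=e^{-x+\kappa\sqrt v}\in(0,1)$. For fixed $v\ge1$, the section of $\Omega$ has length $(\sqrt v-1)^2/2\le v/2$. Since $\sum_{k\ge1}(1-y)^k\le1/y$,
\[
\sum_k\psi_k(\alpha)\le\frac e4\int_0^\infty ve^{-\kappa\sqrt v}dv=\frac{3e}{\kappa^4}.
\]
For the second bound, $(1-y)^k\le e^{-\sqrt k}$ on the region $x\le\frac12\log k$. Elsewhere $v\ge\log k-1$, and we use $(1-y)^k\le1/(eky)$. For $k\ge3$ this gives
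\[
\psi_k(\alpha)\le e^{-\sqrt k}+\frac1{4k}\int_{\log k-1}^\infty ve^{-\kappa\sqrt v}dv,
\]
which has the stated form.
\end{proof}

\subsection{Adversarial bets}

Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, with tail function $\bar\Phi$. For $\alpha<1/2$ put
\[
s=\sqrt2\,\bar\Phi^{-1}(\alpha),\qquad G_k(\alpha)=\PP(\xi_0-\xi_b>s\text{ for }b=1,\dots,k).
\]
Note that $G_1(\alpha)=\alpha$.

\begin{lemma}
\label{lem:race}
Among $k+1$ equally likely answers, a given answer $a$ can defeat all the others with probability at least $G_k(\alpha)-\epsilon$, for any $\epsilon>0$. Hence $V_k(\alpha)\ge G_k(\alpha)$.
\end{lemma}

\begin{proof}
Fix $s'>s$ and an integer $m$. Let $B_b$ be the event that $a$ receives $m'=m+\lceil s'\sqrt m\rceil$ votes before $b$ receives $m$. Until this race is decided, the conditional probability of $B_b$ is a positive function $f(i,j)$ of the two counts. It satisfies
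\[
2f(i,j)=f(i+1,j)+f(i,j+1),\qquad f(i+1,j)\ge f(i,j+1)\ge0.
\]
Bet $1-f(i,j+1)/f(i,j)\in[0,1]$ during the race and zero afterwards. Then $E_n^{(a,b)}=\PP(B_b\mid\mathcal F_n)/\PP(B_b)$, which reaches $1/\PP(B_b)$ on $B_b$.

Realize the votes as the arrivals of $k+1$ independent unit-rate Poisson processes. Then $B_b=\{Y_a<Y_b\}$, where $Y_a\sim\mathrm{Gamma}(m')$ and the $Y_b\sim\mathrm{Gamma}(m)$ are all independent. As $m\to\infty$, the central limit theorem gives
\[
\PP(B_b)\to\bar\Phi(s'/\sqrt2)<\alpha,\qquad
\PP\Bigl(\bigcap_bB_b\Bigr)\to\PP(\xi_0-\xi_b>s'\text{ for all }b\le k).
\]
For large $m$, therefore, $B_b$ implies that $a$ defeats $b$. Let $s'\downarrow s$.
\end{proof}

The next lemma combines attacks on different answers. It allows weights $W_n=w_{A_n}$ with fixed $w_a\in(0,1]$, so that $\mu_a=w_a\theta_a$. Unweighted votes are the case $w_a\equiv1$.

\begin{lemma}
\label{lem:phases}
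Consider $K$ answers with $\mu_1=\dots=\mu_K$. Suppose that for each $a\ge2$ there are bets, depending only on past answers, under which $a$ defeats all of $1,\dots,a-1$ with probability greater than $p_a\geq0$. Then there are a distribution with the same weights and $\mu_1>\dots>\mu_K$, and bets that never certify answer $1$, under which some answer is certified with probability at least $1-\prod_{a=2}^K(1-p_a)$.
\end{lemma}

\begin{proof}
Choose $L$ so that each attack succeeds within $L$ rounds with probability greater than $p_a$. These probabilities are polynomials in $\theta$. They therefore remain above $p_a$ after a small perturbation of $\theta$ that makes the masses strictly decreasing.

Run the attacks in disjoint blocks of $L$ rounds, each using only its own block. Their successes are independent. After the last block, place a small constant bet on every pair $(a,b)$ with $2\le a<b$. Since $\mu_a>\mu_b$, the log-wealth has positive drift, and $a$ defeats $b$ almost surely. Every answer whose attack succeeded is thus certified. No bet is placed in favor of answer $1$.
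\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a)} The bound exceeds $1$ if $\alpha\ge1/242$, so assume $\alpha<1/242$. Fix $a$ and $k\ge2$ rivals as in Lemma~\ref{lem:ville}. Let $H_n$ count the coordinates of $U$ that have reached $1/242$ by time $n$. Reaching this value is a defeat at level $242\alpha$. Lemma~\ref{lem:few}, applied to each pair of rivals, gives
\[
\EE\binom{H_\infty}2\le\binom k2(242\alpha)^{4/3}.
\]
Let $\rho$ be the first time that $H_n>k/2$. On $\{\rho<\infty\}$ we have $\binom{H_\infty}2\ge(k^2-1)/8$. By Markov's inequality,
\[
\PP(\rho<\infty)\le4(242\alpha)^{4/3}.
\]
Defeating all rivals requires $\rho<\infty$. At time $\rho-1$, at least $\lceil k/2\rceil$ coordinates are below $1/242$. Wealth at most doubles in a round, so they are below $1/121$ at time $\rho$. Choose the first $\lceil k/2\rceil$ such coordinates. This choice is $\mathcal F_\rho$-measurable and has finitely many possible values. Applying Lemmas~\ref{lem:ville} and~\ref{lem:many} to each value gives
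\[
V_k(\alpha)\le4(242\alpha)^{4/3}\,\psi_{\lceil k/2\rceil}(1/121).
\]
Since $\zeta(1/121)=-1/3$, Lemma~\ref{lem:diagonal} gives $\sum_j\psi_j(1/121)\le243e$. Together with \eqref{eq:sum} and $V_1(\alpha)\le\alpha$, this yields
\[
\err(\alpha)\le\alpha+8\cdot243e\cdot242^{4/3}\alpha^{4/3}\le\alpha+10^7\alpha^{4/3}.
\]

\emph{(b)} Let $\rho_a$ be the first $n\ge0$ such that $\lambda_{n+1}^{(a,b)}>0$ for some $b$. This is a stopping time because bets are predictable, and all wealths of $a$ equal $1$ at that time. Lemmas~\ref{lem:ville} and~\ref{lem:few}, with rivals $1,\dots,a-1$, bound the error probability by
\[
\EE\sum_{a\ge2}\one\{\rho_a<\infty\}\,\alpha^{2(a-1)/a}.
\]
At most $K$ indicators are nonzero on each path, and the coefficients decrease in $a$. The sum is therefore at most the sum of the first $K$ coefficients.

\emph{(c)} Take three equally likely answers. By Lemma~\ref{lem:race}, answer $2$ can defeat answer $1$ with probability at least $\alpha-\epsilon$, by ignoring votes for answer $3$. Answer $3$ can defeat both others with probability at least $G_2(\alpha)-\epsilon$. Lemma~\ref{lem:phases} and $\epsilon\to0$ give
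\[
\err(\alpha)\ge\alpha+(1-\alpha)G_2(\alpha).
\]
As $\alpha\to0$ we have $s^2\sim4\log(1/\alpha)$, and so
\[
G_2(\alpha)\ge\bar\Phi(2s/3)\,\bar\Phi(s/3)^2=e^{-(1+o(1))s^2/3}=\alpha^{4/3+o(1)}.
\]
Part (a) supplies the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
We have $\zeta(\alpha)<0$ exactly when $\alpha<9/169$, and $1/20<9/169$. The upper bound thus follows from Lemmas~\ref{lem:ville}, \ref{lem:many} and~\ref{lem:diagonal}.

For the lower bound, define $q_k\ge0$ by $\bar\Phi(q_k)=1/(k+1)$, so that $q_k\le\sqrt{2\log(k+1)}$. The normal hazard rate at $t\ge0$ is at most $t+1$. By Lemma~\ref{lem:race},
\[
V_k(\alpha)\ge\PP\Bigl(\max_{1\le b\le k}\xi_b\le q_k\Bigr)\,\bar\Phi(q_k+s)\ge\frac{\exp\bigl(-s(q_k+1)-s^2/2\bigr)}{e\,(k+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
By the Glivenko--Cantelli theorem, $N_n(a)/n\to\theta_a$ uniformly in $a$, almost surely. The same holds for $\hat\theta_n^{(a)}$. Hence the bet $\lambda_n$ of answer $1$, which is common to all rivals, tends to $\lambda^\star$. Replacing $\lambda_n$ by $\lambda^\star$ changes each log-factor by at most $|\lambda_n-\lambda^\star|/(1-c)$. Therefore, uniformly in $b\neq1$,
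\[
\tfrac1n\log E_n^{(1,b)}\to\theta_1\log(1+\lambda^\star)+\theta_b\log(1-\lambda^\star).
\]
The limit is smallest at $b=2$, where it equals $D$. We have $D>0$, because $\lambda^\star>0$ maximizes the strictly concave function $\theta_1\log(1+\lambda)+\theta_2\log(1-\lambda)$, which vanishes at $0$. Finally, $T(\alpha)$ lies between the first times at which $E_n^{(1,2)}$ and $\inf_{b\ne1}E_n^{(1,b)}$ reach $1/\alpha$. Both processes are $e^{nD+o(n)}$, so both times are asymptotic to $\log(1/\alpha)/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
\emph{(i) Upper bound.} For $a\ge2$, let $X_{n,a}=1$ if $a$ has defeated answer $1$ by time $n$, and $X_{n,a}=\alpha E_n^{(a,1)}$ otherwise. Put $\Pi_n=\prod_{a\ge2}(1-X_{n,a})\in[0,1]$. On $\{\Pi_{n-1}>0\}$ define
\[
l_a=\frac{\lambda_n^{(a,1)}X_{n-1,a}}{1-X_{n-1,a}}\ge0.
\]
A vote for $a\ge2$ multiplies $\Pi$ by at least $1-l_aW_n$. A vote for answer $1$ multiplies it by $\prod_a(1+l_aW_n)\ge1+W_n\sum_al_a$. Hence
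\[
\EE[\Pi_n\mid\mathcal F_{n-1}]\ge\Pi_{n-1}\Bigl(1+\sum_{a\ge2}l_a(\mu_1-\mu_a)\Bigr)\ge\Pi_{n-1}.
\]
It follows that $\PP(\Pi_n>0)\ge\EE\,\Pi_n\ge(1-\alpha)^{K-1}$ for all $n$. With at least this probability, answer $1$ is never defeated, and then no other answer is certified.

\emph{(ii) Lower bound.} For $\eta\in(0,1/2]$ take $w_a=\eta^{K+1-a}$ and $\theta_a=\mu/w_a$, where $\mu$ normalizes the probabilities. All masses equal $\mu$. Fix $a\ge2$ and $\epsilon\in(0,1)$, and bet $1$ in every round on each pair $(a,b)$ with $b<a$.

The process $M_n=E_n^{(a,1)}$ is a martingale. Let $\rho$ be its exit time from $(\epsilon,e^\epsilon/\alpha)$. Up to time $\rho$ it is bounded by $(1+\eta)e^\epsilon/\alpha\le2e/\alpha$, and each increment has conditional variance at least $\epsilon^2\mu w_a$. Orthogonality of the increments gives
\[
\EE\rho\le\frac B{\mu w_a},\qquad B=\Bigl(\frac{2e}{\alpha\epsilon}\Bigr)^2.
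\]
By optional stopping,
\begin{equation}
\label{eq:exit}
\PP(M_\rho\ge e^\epsilon/\alpha)\ge\frac{\alpha(1-\epsilon)}{(1+\eta)e^\epsilon}.
\end{equation}

For $1<b<a$, the process $R_n^b=\log(E_n^{(a,b)}/M_n)$ is a random walk with steps
\[
\log(1-w_b)\one\{A_n=b\}-\log(1-w_1)\one\{A_n=1\}.
\]
For $w\le1/2$ we have $-w-w^2\le\log(1-w)\le-w$. So a step has mean at most $\mu w_b$ in absolute value, and variance at most $5\mu w_b$. Since $w_b/w_a\le\eta$, Wald's identity for the variance of a stopped sum gives
\[
\EE|R_\rho^b|\le B\eta+\sqrt{5B\eta}.
\]
As $\eta\to0$, all $|R_\rho^b|$ are therefore at most $\epsilon$ with probability tending to one. When this holds together with the event in \eqref{eq:exit}, answer $a$ has defeated all of $1,\dots,a-1$.

Choosing $\epsilon$ and then $\eta$ small makes the success probability exceed any given $p<\alpha$, for every $a\ge2$. Lemma~\ref{lem:phases} gives error at least $1-(1-p)^{K-1}$. Let $p\uparrow\alpha$.
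\end{proof}

\end{document}
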